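# Trading Rules for Theories in First-order Abstract Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hóu and Tiu approximate the heap model of separation logic by adding theories to an abstract logic, FOASL. One rule of an earlier calculus was left without a theory: the rule HC, by which two heaps either can be combined or share an address. We ask whether a theory that is true of finite heaps, and uses no new symbols, can entail everything that HC does. The answer depends on the data. For one-field cells over a computable structure with existentially definable orbits, we prove that such a theory exists with bounded nesting of the magic wand if and only if the structure is *not* ω-categorical. Thus with equality alone, or with a dense order, no finite theory replaces HC. Even the set of all true sentences of wand depth $d$ misses a consequence of HC of depth $d+O(1)$. Over the ordered integers, a finite theory replaces HC, and the same holds for every sound first-order condition on heaps.

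## 1 Introduction

Separation logic (SL) [15] describes memory with a points-to predicate, a separating conjunction and its adjoint, the magic wand. Validity over finite heaps is not recursively enumerable [4]. With the wand, cells of one field already give the power of weak second-order logic [2,5]. A prover for the full language must therefore approximate the heap model. It can use *rules*, which act on labels standing for heaps, or *theories*, which are assertions assumed at every heap. A rule can mention several unrelated heaps at once, while a theory can be changed without changing the prover.

Hóu, Goré and Tiu took the first route in their calculus $LS_{SL}$ [10]. Hóu and Tiu [11] took the second. They gave a calculus for the abstract logic FOASL and recovered the points-to rules of $LS_{SL}$ from six sentences. The one exception was HC, which they suggest may exceed the expressive power of FOASL. In related work, Brotherston and Villard [3] show that several laws of separation algebras are undefinable in Boolean BI but definable with nominals. Complete systems are known for quantifier-free SL [6], for first-order definable heaps [1], and for a weak semantics without the wand [7]. To our knowledge, none of these results decides whether the consequences of a points-to rule follow from a theory in the original language.

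In this paper we ask whether a theory can do the work of HC. We allow any set of sentences that is true of finite heaps and uses no new symbols. It need not define the rule, only entail its consequences. Neither undefinability nor the incompleteness of SL excludes this, since the consequences themselves form a recursively enumerable theory of this kind. The question is whether there is a finite one, or at least one with bounded nesting of wands.

We answer it for one-field cells over computable data structures with existentially definable orbits. A theory of bounded wand depth exists exactly when the structure is not ω-categorical, which is also exactly when the wand-depth hierarchy collapses. In particular, no extension of the theories of [11] by finitely many true sentences about $\mapsto$ and $=$ replaces HC. Once the order of the integers is available, finitely many sentences suffice.

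The negative half glues two non-standard heap models along a common part. Cutting a model of arithmetic so as to preserve simple formulae goes back to Ryll-Nardzewski [16] and Rabin [14]. The failure of amalgamation between the two branches resembles that in Hamkins's arithmetic potentialism [8]. Both halves store numbers as in-degrees, following Brochenin, Demri and Lozes [2], whose expressiveness theorem we use.

Section 2 fixes the logic, and Section 3 isolates a family of consequences of HC. Section 4 builds the counter-model. Section 5 gives the theories and the classification. The longer proofs of lemmas are in the appendices.

## 2 FOASL over a Data Domain

Formulae are built from $\bot$, $\top^*$, $p(\bar x)$, $x=y$ and $x\mapsto y$ using $\to$, $*$, $\mathbin{-\!*}$, $\Diamond$ and $\exists$. Here $\mapsto$ is the binary abstract points-to predicate of [11]. A *model* consists of a structure of values for the predicates $p$, a separation algebra $(H,\circ,\epsilon)$ of worlds, and a total function $\mathfrak f$ from pairs of values to worlds. A separation algebra is a cancellative partial commutative monoid with indivisible unit, disjointness ($u\circ u$ is defined only for $u=\epsilon$) and cross-split (two splittings of a world have a common refinement).

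The atoms $\top^*$ and $a\mapsto b$ hold exactly at $\epsilon$ and $\mathfrak f(a,b)$ respectively. The connectives $*$ and $\mathbin{-\!*}$ have their usual meaning, and $\Diamond F$ says that $F$ holds at some world. We abbreviate:

$$
\begin{aligned}
A\multimap B&:=\neg(A\mathbin{-\!*}\neg B), & x\hookrightarrow y&:=(x\mapsto y)*\top,\\
\mathit{al}(x)&:=\exists y.\,x\hookrightarrow y, & \mathit{pt}(y)&:=\exists x.\,x\hookrightarrow y,\\
\mathit{flat}&:=\forall x.\,\neg(\mathit{al}(x)\wedge\mathit{pt}(x)), & \mathit{star}(y)&:=\forall z.\,(\mathit{pt}(z)\to z=y).
\end{aligned}
$$

So $A\multimap B$ says that adding some $A$-world gives a $B$-world. A formula is *pure* if it contains no predicate $p$. Its *depth* is the nesting depth of $\mathbin{-\!*}$, with no other connective counted.

**Definition 1 (Data domain).** A *data domain* $\mathfrak D$ is a structure with universe $\mathbb N$ and finitely many computable relations, in which every orbit of $\mathrm{Aut}(\mathfrak D)$ on tuples is defined by an existential formula.

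Such structures are called ∃-atomic [13]. We treat constants as unary predicates. We also allow finitely many first-order definable predicates to be added to meet the definition, since substituting their definitions changes neither depth nor entailment.

A data domain is ω-categorical iff it has finitely many orbits on tuples of each length [9, Theorem 7.3.1]. Examples are pure equality with finitely many constants, $(\mathbb Q,<)$ and the random graph. The structures $(\mathbb Z,<)$, $(\mathbb Z,+,<)$, $(\mathbb Z,+,\times)$ and $(\mathbb Q,+,<)$ are data domains that are not ω-categorical. For the first two, add the successor relation.

The *standard model* $\mathcal S$ over $\mathfrak D$ is that of [11, Example 1]. Its worlds are the *heaps*, the finite partial maps $\mathbb N\rightharpoonup\mathbb N$. Composition is union of maps with disjoint domains, and $\mathfrak f(a,b)=\{(a,b)\}$. A *state* is a heap with a tuple of values. We write $|h|$ for the number of cells of $h$, and $\#a$ for the number of cells pointing to $a$.

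We use the following theorem of [2]. *Every formula of weak second-order logic over $=$ and $\hookrightarrow$, with quantifiers over finite relations and no free second-order variables, is equivalent on all states to a pure formula.*

**Lemma 1.** *Every arithmetical set of states $(h,a_1,\dots,a_\ell)$ that is invariant under all permutations of $\mathbb N$ is defined in $\mathcal S$ by a pure formula.*

*Proof.* Weak second-order logic interprets $(\mathbb N,+,\times)$ on the cardinalities of finite sets. It can also choose a finite linear order on the values occurring in the state, and so number them. It can therefore say that the numbered copy of the state belongs to the set. Apply [2]. ∎

## 3 The Rule HC and Its Consequences

In the labelled calculus $LS_{FOASL}$ of [11], the atom $(h_1,h_2\triangleright h_0)$ means $h_1\circ h_2=h_0$. The rule HC is

$$
\frac{\begin{array}{c}(h_1,h_2\triangleright h_0);\mathcal G;\Gamma\vdash\Delta\\ (h_3,h_4\triangleright h_1);(h_5,h_6\triangleright h_2);\mathcal G;\Gamma;h_3:e_1\mapsto e_2;h_5:e_1\mapsto e_3\vdash\Delta\end{array}}{\mathcal G;\Gamma\vdash\Delta}
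$$

where $h_0,h_3,\dots,h_6$ and $e_1,e_2,e_3$ are fresh. It expresses that any two worlds are composable or satisfy $\mathit{al}(a)$ for a common value $a$.

This is an example of a *frame condition*: a first-order sentence about values and worlds, using the predicates $p$, the unit, and the graphs of $\circ$ and $\mathfrak f$. A frame condition is *sound* if $\mathcal S$ satisfies it. A *theory* is a set of sentences, and it is *sound* if they hold at every heap of $\mathcal S$. We write $T\models F$ if $F$ holds at all worlds of every model in which $T$ holds at all worlds.

**Definition 2 (Replacement).** A theory $T$ in the signature of $\mathfrak D$ *replaces* a frame condition $\sigma$ if $T$ is sound and $T\models F$ for every sentence $F$ valid in all models of $\sigma$.

If $T$ replaces HC, then anything derived from $T$ using HC is already entailed by $T$. Entailments can in turn be derived by the completeness theorem of [11]. As its counter-model lets predicates vary with the world, one then includes the sound sentences $\forall\bar x.(\Diamond p(\bar x)\to p(\bar x))$. Our proofs do not use that theorem.

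For formulae $A,A',B,B'$ and a fresh variable $x_0$, let $\mathit{Join}(A,A',B,B')$ be

$$
\begin{aligned}
&(A\multimap A')\wedge\Big(B\multimap\big(B'\wedge\neg(A\multimap(A'*B))\big)\Big)\\
&\qquad\to\ \exists x_0.\ \big(A\multimap(A'\wedge\mathit{al}(x_0))\big)\wedge\big((B\wedge\mathit{al}(x_0))\multimap B'\big).
\end{aligned}
$$

Informally, two extensions of a heap that cannot be merged must compete for an address.

**Lemma 2.** *The universal closure of $\mathit{Join}(A,A',B,B')$ is derivable in $LS_{FOASL}$ with one application of HC. Hence it is valid in all models of HC.*

The derivation is in Appendix C.

## 4 A Forked Counter-model

In this section $\mathfrak D$ is ω-categorical. We build a model with two branches, one of which lacks very large heaps. Formulae of small depth will not detect the fork, but an instance of *Join* will. Proofs of the lemmas are in Appendix A.

A *witness* for $W=A\mathbin{-\!*}B$ at a state $(h,\bar a)$ is a heap $k$, disjoint from $h$, such that $k$ satisfies $A$ and $h\circ k$ falsifies $B$. Let $w_W(s)$ be the least $t$ such that every state with $|h|\le s$ that has a witness has one of size at most $t$. We write $0^{(e)}$ for the $e$-th Turing jump.

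**Lemma 3.** *If $W$ has depth $e$, then $w_W$ is total and computable from $0^{(e+3)}$.*

Next we need formulae with larger witnesses. Let $S_0$ be the set of codes of true bounded sentences of arithmetic. Let $(s,t)\in R$ mean that $s$ codes a sentence $\exists v\,\neg\psi(v)$ and $t$ codes a numerical instance of $\psi$. Both $S_0$ and $R$ are decidable. Put

$$S_{n+1}=\{s:\ \exists t.\ (s,t)\in R\text{ and }t\notin S_n\}.$$

A sentence $\exists v_1\neg\cdots\exists v_n\neg\theta$ with $\theta$ bounded is true iff its code lies in $S_n$. Hence $S_n$ computes $0^{(n)}$.

By Lemma 1 there are pure formulae $\mathit{Init}(x)$, saying that $\#x\in S_0$, and $\mathit{Step}(x,y)$, saying that $x\ne y$ and $(\#x,\#y)\in R$. Let $d_0$ bound their depths, and define

$$
\begin{aligned}
\varphi_0(x)&:=\mathit{Init}(x), \qquad A_n(y):=\mathit{star}(y)\wedge\neg\varphi_n(y),\\
\varphi_{n+1}(x)&:=\exists y.\ \neg\mathit{pt}(y)\wedge\big(A_n(y)\multimap\mathit{Step}(x,y)\big).
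\end{aligned}
$$

By induction, $\varphi_n(a)$ holds at a heap iff $\#a\in S_n$. Indeed, the septraction adds some number $t\notin S_n$ of cells pointing to a new value $y$, and leaves $\#a$ unchanged. Let $\mu_n(s,r)$ be the least $t\notin S_n$ with $(s,r+t)\in R$, if there is one.

Fix $d\ge d_0$. Let $\mathcal B$ be the set of monotone total functions computable from $0^{(d+3)}$. It contains the constants and the identity, and is closed under sums and composition. Call a formula *tame* if, for each of its wand subformulae $W$, some member of $\mathcal B$ bounds $w_W$. By Lemma 3, all formulae of depth at most $d$ are tame.

**Lemma 4.** *There is $n\le d+3$ such that $A_n$ is tame and, for every $f\in\mathcal B$, there are $s,r$ with $\mu_n(s,r)$ defined and greater than $f(s+r)$.*

Fix this $n$. The members of $\mathcal B$ are arithmetical, and finitely many of them are bounded by their sum. By compactness, some elementary extension ${}^*\mathbb N$ of $(\mathbb N,+,\times)$ has elements $s,r,t$ with

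$$t=\mu_n(s,r)>f(s+r)\qquad\text{for all }f\in\mathcal B.$$

Put $m=s+r$. It is non-standard, since otherwise $t$ would be standard. The cut

$$I=\{i\in{}^*\mathbb N:\ i\le f(m)\text{ for some }f\in\mathcal B\}$$

contains $m$, omits $t$, and is closed under addition and under $\mathcal B$.

Reading the arithmetical definition of $\mathcal S$ in ${}^*\mathbb N$ gives a model ${}^*\mathcal S$. Its heaps are the *internal* partial maps, those coded by an element of ${}^*\mathbb N$. Satisfaction of any fixed formula is arithmetical, so the facts above transfer to ${}^*\mathcal S$.

**Definition 3 (Forked model).** Choose pairwise disjoint internal sets $P,Q,U,K,V$ of sizes $s,r,m,m,t$, and three distinct values $a,b,c$ outside them. Let $g$ be an internal heap that sends $P$ to $a$, sends $Q$ to $b$, and maps $U$ bijectively onto $K$. Thus $|g|=2m$. Define sets of internal heaps $H_0\subseteq H_2\subseteq H_1$ as follows:

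- $H_1$ consists of all internal heaps;
- $H_2$ consists of those whose size lies in $I$;
- $H_0$ consists of those $e$ for which $e\setminus g$ has standard finite size.

The worlds of $\mathcal M$ are the members of $H_1$, together with a new copy $e'$ of each $e\in H_2\setminus H_0$. Put $\pi(e)=\pi(e')=e$. The two *sheets* are

$$G_1=H_1,\qquad G_2=H_0\cup\{e':e\in H_2\setminus H_0\}.$$

The composition $u\circ v$ is defined iff $u,v$ lie in a common sheet and $\pi(u),\pi(v)$ have disjoint domains. It is then the element of that sheet over $\pi(u)\cup\pi(v)$. Values, predicates, $\epsilon$ and $\mathfrak f$ are those of ${}^*\mathcal S$.

**Lemma 5.** *$\mathcal M$ is a FOASL model. A tame formula holds at a world $u$ of $\mathcal M$ iff it holds at $\pi(u)$ in ${}^*\mathcal S$, under the same valuation.*

**Theorem 1 (Irreplaceability).** *There is a constant $C$ with the following property. For every ω-categorical data domain and every $d$, some pure sentence of depth at most $d+C$ is derivable with one application of HC, but is not entailed by the set of all sound sentences of depth at most $d$.*

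*Proof.* First suppose $d\ge d_0$. Sound sentences hold throughout ${}^*\mathcal S$, so by Lemma 5 those of depth at most $d$ hold throughout $\mathcal M$. Take the tame formulae

$$
\begin{aligned}
A&:=A_n(y), & A'&:=\mathit{Step}(x,y)\wedge\mathit{flat},\\
B&:=\mathit{star}(z)\wedge\mathit{flat}, & B'&:=\forall x_1.\,(x_1\hookrightarrow z\to\mathit{pt}(x_1)).
\end{aligned}
$$

We show that $\mathit{Join}(A,A',B,B')$ fails at $g$ when $x,y,z$ are $a,b,c$. Tame formulae are evaluated by Lemma 5.

*The first hypothesis holds.* The heap $h=V\times\{b\}$ satisfies $A$, since $t\notin S_n$. The heap $g\cup h$ is flat and has $\#a=s$ and $\#b=r+t$. So it satisfies $A'$.

*The second hypothesis holds.* The heap $k=K\times\{c\}$ has non-standard size $m$ and shares no cell with $g$, so it lies in $H_2\setminus H_0$. Its copy $k'$ satisfies $B$. The world $g\circ k'=(g\cup k)'$ satisfies $B'$, because $g$ points to every member of $K$.

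Suppose that $(g\cup k)'$ satisfies $A\multimap(A'*B)$, by adding a world $v$. Since $(g\cup k)'\notin G_1$, we have $v\in G_2$. So $\pi(v)$ consists of $t_1$ cells pointing to $b$, where $t_1\in I$ and $t_1\notin S_n$. In the splitting of $g\cup k\cup\pi(v)$, the $B$-part contains only cells pointing to $c$. The $A'$-part therefore has $\#a=s$ and $\#b=r+t_1$, which gives $(s,r+t_1)\in R$. Minimality of $t$ yields $t\le t_1$, contradicting $t\notin I$.

*The conclusion fails.* Suppose a value $x_0$ satisfies both conjuncts. By the second, $x_0$ is allocated in a flat heap $k_1$ whose cells all point to $c$, and $g\cup k_1$ satisfies $B'$. So $x_0$ is pointed to in $g\cup k_1$. As $k_1$ is flat, $x_0$ is pointed to in $g$. But the first conjunct gives a flat extension of $g$ that allocates $x_0$, which is impossible.

By Lemma 2, the universal closure of this instance is the required sentence. Its depth is at most $d_0+n+2\le d+d_0+5$. For $d<d_0$ use the sentence for $d_0$. Thus $C=2d_0+5$ works. ∎

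Formulae 1–7 of [11] are sound and have depth at most one, so $\mathcal M$ satisfies them too.

*Remark (Invalid addresses).* Theorem 1 persists if only the members of an infinite set $\mathit{Ad}$, named by a predicate of $\mathfrak D$, can be allocated, as when *nil* is excluded. Put $\mathfrak f(a,b)=\epsilon$ for $a\notin\mathit{Ad}$, and read $x\mapsto y$ as the abstract atom conjoined with $\neg\top^*$. In *Init* and *Step*, require the free variables to lie in $\mathit{Ad}$, and use $*$ to discard the cells with contents outside $\mathit{Ad}$. Then relativise quantifiers to $\mathit{Ad}$, and wands to heaps with contents in $\mathit{Ad}$. Make the choices in Definition 3 inside $\mathit{Ad}$. The rest is unchanged, and the sentence remains pure if $\mathit{Ad}(x)$ is written as $\Diamond(x\mapsto x)$.

## 5 Theories That Replace Rules

In Sections 5.1–5.3, $\mathfrak D$ is not ω-categorical. Proofs of Lemmas 6 and 7 are in Appendix B.

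### 5.1 Naming states by numbers

Choose $\kappa$ such that there are infinitely many orbits on $\mathbb N^\kappa$. List their first members, in a computable enumeration of $\mathbb N^\kappa$, as $\bar r_0,\bar r_1,\dots$. Put $\nu\gamma=n$ when $\gamma$ lies in the orbit of $\bar r_n$. We call $\kappa$-tuples *numerals* and denote them by $\alpha,\beta,\gamma,\delta$. Every number has a numeral.

**Lemma 6.** *There are formulae $\mathit{Deg}(\gamma,x)$ and $\mathit{Size}(\gamma)$ that express $\#x=\nu\gamma$ and $|h|=\nu\gamma$ in $\mathcal S$. Every arithmetical relation $P$ on the values of numerals is expressed in $\mathcal S$ by a formula $[P]$, of depth bounded independently of $P$. In every model, the truth of $[P]$ is independent of the world.*

Fix a computable enumeration $h_0,h_1,\dots$ of the heaps without repetitions.

**Lemma 7.** *There are formulae $\mathit{Is}_\ell(\gamma,\beta_1,\dots,\beta_\ell;x_1,\dots,x_\ell)$, computable from $\ell$ and of bounded depth, that hold at a state $(h,\bar a)$ of $\mathcal S$ iff some automorphism of $\mathfrak D$ carries $(h_{\nu\gamma},\nu\beta_1,\dots,\nu\beta_\ell)$ to $(h,\bar a)$.*

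Let a number $i$ stand for the value $i$ or for the heap $h_i$. Each atom of the language of frame conditions, including equality, then becomes an arithmetical relation $P$. For a formula $\theta$ of that language, obtain $\theta^\sharp$ by replacing variables by numerals and atoms by the corresponding formulae $[P]$. For a FOASL formula $F(\bar x)$, let $F^\sharp(\gamma,\bar\beta)$ be the result of doing this to its standard first-order translation, with $\gamma$ for the current world.

Given a sound frame condition $\sigma$, let $\sigma^+$ be its conjunction with the finitely many axioms for equality and for FOASL models. Then $(\sigma^+)^\sharp$ is sound. In any model of $(\sigma^+)^\sharp$, the numerals modulo $[=]$ form a FOASL model of $\sigma$. Consequently,

$$(\sigma^+)^\sharp\models\forall\gamma.\,F^\sharp(\gamma)\quad\text{for every sentence }F\text{ valid in all models of }\sigma.\tag{1}$$

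### 5.2 Theories of bounded depth

Suppose each formula $F$ is assigned a formula $F^\dagger$ with no further free variables. Let $F^\circ$ be $F$ with each immediate subformula $G$ replaced by $G^\dagger$. Let $E^\dagger$ be the set of universal closures of all formulae $F^\circ\leftrightarrow F^\dagger$.

**Lemma 8.** *If each $F^\dagger$ has depth at most $d$ and is equivalent to $F$ in $\mathcal S$, then $E^\dagger$ is sound and has depth at most $d+1$. It entails the universal closure of $F\leftrightarrow F^\dagger$ for every $F$.*

*Proof.* The first claim is immediate. The second follows by induction on $F$, since formulae equivalent at all worlds are interchangeable. ∎

**Theorem 2.** *Over a data domain that is not ω-categorical, there is $d$ such that every formula is equivalent in $\mathcal S$ to one of depth at most $d$. Every sound frame condition is replaced by a recursively enumerable theory of bounded depth.*

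*Proof.* For $F$ with free variables $x_1,\dots,x_\ell$, put

$$F^\dagger:=\exists\gamma,\bar\beta.\ \mathit{Is}_\ell(\gamma,\bar\beta;\bar x)\wedge F^\sharp(\gamma,\bar\beta).$$

These formulae have bounded depth. Each is equivalent to $F$ in $\mathcal S$, by Lemma 7 and invariance of satisfaction under automorphisms.

Given $\sigma$, take $T=E^\dagger\cup\{(\sigma^+)^\sharp,\ \exists\gamma.\,\mathit{Is}_0(\gamma)\}$. This theory is sound, recursively enumerable and of bounded depth. If a sentence $F$ is valid in all models of $\sigma$, then $T\models F^\dagger$ by (1). So $T\models F$ by Lemma 8. ∎

### 5.3 Finite theories

A *base* of $\mathfrak D$ is a tuple fixed by no automorphism other than the identity. The four domains listed in Section 2 as not ω-categorical each have a base of one element.

**Theorem 3.** *Over a data domain with a finite base, every sound frame condition is replaced by a finite theory.*

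*Proof.* Let $\bar o$ be a base of length $\ell$. Tuples $\bar o a$ with distinct $a$ lie in distinct orbits, so Section 5.1 applies. With parameters $\bar z$, define

$$
\begin{aligned}
\mathit{Code}(\gamma)&:=\exists\bar\delta.\ [\nu\bar\delta=\bar o]\wedge\mathit{Is}_\ell(\gamma,\bar\delta;\bar z),\\
\mathit{Name}(\beta,x)&:=\Diamond\exists\gamma,\bar\delta.\ [\nu\bar\delta=\bar o]\wedge\mathit{Is}_{\ell+1}(\gamma,\bar\delta,\beta;\bar z,x).
\end{aligned}
$$

When $\bar z=\bar o$, these say that the current heap is $h_{\nu\gamma}$ and that $x=\nu\beta$. Let $\mathit{Sum}$ be the $\sharp$-translation of the graph of $\circ$. Let $\Theta(\bar z)$ be the conjunction of the following formulae, universally closed except for $\bar z$:

1. $\exists\beta.\,\mathit{Name}(\beta,x)$, and $\exists x.\,\mathit{Name}(\beta,x)$;
2. $\exists\gamma.\,\mathit{Code}(\gamma)$, and $\Diamond\mathit{Code}(\gamma)$;
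3. $\mathit{Code}(\gamma)\wedge\bigwedge_i\mathit{Name}(\beta_i,x_i)\to(F(\bar x)\leftrightarrow F^\sharp(\gamma,\bar\beta))$, for each of the finitely many kinds of atom $F$;
4. $\mathit{Code}(\gamma)\to((\mathit{Code}(\alpha)*\mathit{Code}(\beta))\leftrightarrow\mathit{Sum}(\alpha,\beta,\gamma))$;
5. $\mathit{Code}(\alpha)\to((\mathit{Code}(\beta)\multimap\mathit{Code}(\gamma))\leftrightarrow\mathit{Sum}(\alpha,\beta,\gamma))$.

The theory $\{(\sigma^+)^\sharp,\ \exists\bar z.\,\Box\Theta(\bar z)\}$ is sound, as $\bar z=\bar o$ shows.

Take any model of it, and fix $\bar z$ with $\Box\Theta(\bar z)$. We claim that item 3 holds for every formula $F$, by induction on $F$. Item 1 handles $\exists$, and item 2 handles $\Diamond$.

For $*$, suppose a world with code $\gamma$ splits into two parts. These have codes $\alpha,\beta$ by item 2, and item 4 gives $\mathit{Sum}(\alpha,\beta,\gamma)$. Conversely, if $\mathit{Sum}(\alpha,\beta,\gamma)$ holds, item 4 gives a splitting with these codes. In both directions the induction hypothesis applies to the parts. The case of $\mathbin{-\!*}$ is the same, with extensions in place of splittings and item 5 in place of item 4.

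Every world has a code. By the claim and (1), every sentence valid in all models of $\sigma$ holds at every world. ∎

### 5.4 The classification

**Theorem 4 (Dichotomy).** *For a data domain $\mathfrak D$, the following are equivalent.*

1. *$\mathfrak D$ is not ω-categorical.*
2. *Some theory of bounded depth replaces HC.*
3. *Every sound frame condition is replaced by a recursively enumerable theory of bounded depth.*
4. *For some $d$, every formula is equivalent in $\mathcal S$ to one of depth at most $d$.*

*Proof.* Theorem 2 shows that 1 implies 3 and 4. Since HC is sound, 3 implies 2.

Assume 4, and choose equivalents $F^\dagger$ of depth at most $d$, quantifying away any extra free variables. By Lemma 8, the sound sentences of depth at most $d+1$ entail every sound sentence. So they replace HC, which gives 2.

Finally, 2 implies 1 by Theorem 1. ∎

## 6 Conclusion

With only $\mapsto$ and $=$, the rule HC has consequences that lie beyond every sound theory of bounded wand depth. Over the ordered integers, any sound frame condition can be traded for finitely many sentences. Among the data domains of Definition 1, ω-categoricity is the exact obstruction to a replacement of bounded depth.

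Our results concern sets of sentences in the original signature. They do not exclude axiom schemata, whose instances have unbounded depth. We also leave open whether finite theories suffice for data domains that are neither ω-categorical nor have a finite base.

## A Proofs for the Counter-model

Background on cuts and coded sets can be found in [12].

**Proof of Lemma 3.** Two tuples lie in the same orbit iff they satisfy the same existential formulae, which is a $\Pi_2$ condition. By ω-categoricity, for each $\bar a$ there is a finite set $Y$ such that every $\bar ab$ shares an orbit with some $\bar ay$, $y\in Y$. This property of $(\bar a,Y)$ is again $\Pi_2$. So $0''$ computes such a $Y$ from $\bar a$.

We show by induction on formulae that satisfaction of a fixed formula of depth at most $e$ is computable from $0^{(e+2)}$.

- Atoms are computable, and $\to$ and $*$ need finitely many recursive calls.
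- For $\exists$, let $\bar a$ list the parameters and all values occurring in the heap. By invariance under automorphisms, it suffices to try the members of $Y$.
- The truth of $\Diamond F$ depends only on the orbit of the parameters. There are finitely many such orbits, and each is $\Sigma_1$.
- A wand is $\Pi_1$ relative to its arguments, which have smaller depth. So it costs one jump.

Now let $W$ be a wand of depth $e$. The states with $|h|\le s$ fall into finitely many orbits, and the least size of a witness is constant on each. Hence $w_W(s)$ exists. Being a witness is computable from $0^{(e+1)}$, and $w_W(s)\le t$ is $\Pi_2$ relative to this oracle. So $0^{(e+3)}$ computes $w_W$. ∎

**Proof of Lemma 4.** Call $n$ *bounded* if some $f\in\mathcal B$ satisfies $\mu_n(s,r)\le f(s+r)$ wherever $\mu_n$ is defined. Suppose $n$ is bounded by $f$.

Consider the wand in $A_n(y)\multimap\mathit{Step}(x,y)$ at a state $(h,a,b)$. If $a=b$, it has no witness. Otherwise its witnesses are the heaps disjoint from $h$ that consist of $t$ cells pointing to $b$, with $t\notin S_n$ and $(\#a,\#b+t)\in R$. The least such size is $\mu_n(\#a,\#b)\le f(|h|)$. Since *Step* is tame, tameness of $\varphi_n$ implies tameness of $\varphi_{n+1}$.

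Moreover, $s\in S_{n+1}$ iff some $t\le f(s)$ has $(s,t)\in R$ and $t\notin S_n$. So if $0^{(d+3)}$ computes $S_n$, it also computes $S_{n+1}$.

The set $S_0$ is computable, while $S_{d+4}$ is not computable from $0^{(d+3)}$. Hence some $n\le d+3$ is unbounded. Take the least one. As $\varphi_0$ is tame, so are $\varphi_n$ and $A_n$. ∎

**Proof of Lemma 5.** Each $H_i$ contains the empty heap and all single cells, and is closed under internal subheaps and disjoint unions. For $H_2$ this uses closure of $I$ under addition. So each $H_i$ is a separation algebra. The sheets meet in $H_0$, so composition is unambiguous, and $\pi$ restricts to isomorphisms $G_1\to H_1$ and $G_2\to H_2$.

If $u\circ v$ lies in a sheet, then so do $u$ and $v$. Indeed, if the composition was formed in the other sheet, then it lies in $H_0$, and hence so do its parts. Every instance of a separation algebra law therefore concerns a single sheet, where it holds. Thus $\mathcal M$ is a model.

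The second claim is proved by induction on tame formulae. The empty heap and the single cells lie in $H_0$ and have one preimage each, which settles the atoms. The cases of $\to$ and $\exists$ are immediate. The case of $\Diamond$ holds because $\pi$ is onto. For $*$, the splittings of $u$ correspond under $\pi$ to those of $\pi(u)$.

Let $W$ be a wand with $w_W\le f\in\mathcal B$. By the induction hypothesis, a world refuting $W$ at $u$ projects to a witness at $\pi(u)$. Conversely, suppose $W$ has a witness at $\pi(u)$. If $u\in G_1$, that witness refutes $W$ at $u$. If $u\in G_2$, then $|\pi(u)|\in I$. By transfer there is a witness of size at most $f(|\pi(u)|)$, which lies in $I$. Its preimage in $G_2$ refutes $W$ at $u$. ∎

## B Proofs for the Theories

For each $n$ there is $N\ge n$ such that every embedding into $\mathfrak D$ of the substructure on $[0,N]$ agrees on $[0,n]$ with an automorphism. To see this, take an existential formula defining the orbit of $(0,\dots,n)$, and let $N$ also bound a choice of its witnesses. Write $N(n)$ for the least such $N$. Lying in the same orbit is arithmetical, as in Appendix A, so $n\mapsto N(n)$ and $n\mapsto\bar r_n$ are arithmetical.

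**Proof of Lemma 6.** Given a heap and a value $z$, call $y\ne z$ *labelled* if $\#y>0$, and give it the label $\#y-1$. Put $n=\#z$ and $N=N(\max\bar r_n)$. Let $\mathit{Lab}(\gamma,z)$ say that:

1. the labelling is a bijection from the labelled values onto $[0,N]$, and sends $\gamma$ to $\bar r_n$;
2. for each predicate $p$ and all labelled $\bar y$, $p(\bar y)$ holds iff $p$ holds of the labels.

Clause 1 and the right side of clause 2 are expressible by Lemma 1. Hence *Lab* is a formula. Define

$$\mathit{Num}(\gamma,z):=\mathit{star}(z)\wedge\big(\neg\mathit{pt}(z)\multimap\mathit{Lab}(\gamma,z)\big).$$

Suppose *Num* holds at a heap of size $n$. The extension leaves $\#z=n$. The inverse of the labelling is then an embedding of $[0,N]$ that sends $\bar r_n$ to $\gamma$. So $n=\nu\gamma$.

Conversely, let $n=\nu\gamma$, and let an automorphism $\tau$ send $\bar r_n$ to $\gamma$. If $z\notin\tau([0,N])$, every heap consisting of $n$ cells pointing to $z$ satisfies *Num*: add $i+1$ cells pointing to $\tau(i)$ for each $i\le N$. This excludes only finitely many $z$.

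Using Lemma 1 for the expressions in quotation marks, we can therefore put

$$
\begin{aligned}
\mathit{Deg}(\gamma,x)&:=\exists z.\ z\ne x\wedge\neg\mathit{pt}(z)\wedge\big(\mathit{Num}(\gamma,z)\multimap\text{“}\#x=\#z\text{”}\big),\\
\mathit{Size}(\gamma)&:=\exists z.\ \neg\mathit{pt}(z)\wedge\big(\mathit{Num}(\gamma,z)\multimap\text{“}|h|=2\cdot\#z\text{”}\big).
\end{aligned}
$$

Addition of numerals is expressed by

$$\Diamond\exists x,y,z.\ \mathit{Deg}(\alpha,x)\wedge\mathit{Deg}(\beta,y)\wedge\mathit{Deg}(\gamma,z)\wedge\text{“}\#x+\#y=\#z\text{”},$$

and multiplication and equality are expressed likewise. Obtain $[P]$ from a first-order definition of $P$ by substituting these three formulae and quantifying over numerals. This adds no wands. The result is a first-order combination of $\Diamond$-formulae, so its truth does not depend on the world. ∎

**Proof of Lemma 7.** Write $c=\nu\gamma$, $b_i=\nu\beta_i$ and $M=|h_c|+1$. Let $N=N(n)$, where $n$ is the least number bounding $\bar b$ and all values occurring in $h_c$. This time call $y$ labelled if $\#y\ge M$, and give it the label $\lfloor\#y/M\rfloor-1$. Let $\mathit{Lab}_\ell$ say that:

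1. the labelling is an isomorphism from the substructure of labelled values onto the substructure on $[0,N]$;
2. each $x_i$ has label $b_i$;
3. whenever $h_c(i)=j$, the value with label $i$ points to the value with label $j$.

These are first-order combinations of *Deg*, $\hookrightarrow$, data atoms and formulae $[P]$. They can be computed from $\ell$, and their depth is bounded independently of $\ell$. Define

$$\mathit{Is}_\ell:=\exists\delta.\big(\mathit{Size}(\delta)\wedge[\nu\delta=M-1]\big)\wedge\big(\mathit{flat}\multimap\mathit{Lab}_\ell\big).$$

Suppose an automorphism $\tau$ carries $(h_c,\bar b)$ to $(h,\bar a)$. For each $i\le N$, add $M(i+1)$ cells pointing to $\tau(i)$, at addresses outside $\tau([0,N])$. The added heap is flat. Since $|h|<M$, each $\tau(i)$ receives label $i$ and nothing else is labelled. So $\mathit{Is}_\ell$ holds.

Conversely, suppose $\mathit{Is}_\ell$ holds at $(h,\bar a)$ by adding a flat heap $e$. The inverse of the labelling agrees on $[0,n]$ with an automorphism $\tau$. Then $\tau(\bar b)=\bar a$ and $\tau(h_c)\subseteq h\cup e$. A labelled value has more than $|h|$ predecessors, so $e$ points to it. As $e$ is flat, it allocates no labelled value. Hence $\tau(h_c)\subseteq h$, and equality follows from $|h|=|h_c|$. ∎

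## C A Derivation of *Join*

We prove Lemma 2 by backward proof search from the root label $g$. Remove the universal quantifiers, decompose the implication, and unfold its two hypotheses. The antecedent then contains

$$(h,g\triangleright p);\quad(k,g\triangleright q);\quad h:A;\quad p:A';\quad k:B;\quad q:B';\quad q:A\mathbin{-\!*}\neg(A'*B).$$

The succedent contains the existential conclusion of *Join* at $g$. Apply HC to $p$ and $k$.

The first premise adds $(p,k\triangleright r)$. The associativity rule gives $(h,q_1\triangleright r)$ and $(k,g\triangleright q_1)$. Partial determinism identifies $q_1$ with $q$. Apply $\mathbin{-\!*}L$ at $q$ along $(h,q\triangleright r)$. This leaves the goals $h:A$ and $r:A'*B$. The former closes by $id$, and the latter by $*R$ along $(p,k\triangleright r)$.

The second premise splits cells with a common address $e_1$ off $p$ and $k$. Instantiate $x_0$ with $e_1$. Apply $\mathbin{-\!*}L$ to the two septractions along $(h,g\triangleright p)$ and $(k,g\triangleright q)$. The goals $h:A$, $p:A'$, $k:B$ and $q:B'$ close by $id$. The goals $p:\mathit{al}(e_1)$ and $k:\mathit{al}(e_1)$ close by $\exists R$ and $*R$ along the new splittings. ∎
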